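\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\hW}{\widehat W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{Low-Rank Implicit Regularization in Deep Matrix Factorization Is Stable under Nonsymmetric Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent for deep matrix factorization, started from a small multiple of the identity, passes through a low-rank phase. Wang and Chou proved that this phase is stable under symmetric perturbations of the target, for which the dynamics split into scalar recursions. We remove the symmetry assumption at every depth. Under one condition on the gap $\lambda_L-\lambda_{L+1}$, the iterates stay close to the best rank-$L$ approximation of the perturbed target throughout an explicit nonempty interval. The admissible step size does not depend on the initialization scale, and the leading eigenvalues need not be separated from each other. At depth two, and for symmetric perturbations at any depth, the perturbation may have any norm below half the gap. This threshold is optimal, and so are the leading terms of both endpoints. At larger depths the condition contains a correction that is quadratic in the skew-symmetric part of the perturbation. An example shows that, at these depths, a skew-symmetric part can reverse the order in which singular values are learned.
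\end{abstract}

\section{Introduction}
A matrix observed in noise is commonly estimated by truncating its singular value decomposition. Gradient descent on a product of square factors can perform this truncation without any rank constraint. From a small initialization, the product picks up the leading components first and remains near a low-rank matrix for a long time \cite{ACHL,GSD,LLL}. Chou, Gieshoff, Maly and Rauhut \cite{CGMR} located these \emph{low-rank intervals} for symmetric targets. Wang and Chou \cite{WC} showed that they are stable when symmetric noise is added to a positive semidefinite target.

Both analyses depend on symmetry, which makes all factors diagonal in one fixed basis. Independent noise in each entry already destroys this structure. The singular vectors of the iterate then rotate, and the discrete steps unbalance the factors. Passing to the self-adjoint dilation does not help, because gradient descent for the dilated target is a different iteration. The nonsymmetric case is listed as a future direction in \cite{WC}. We therefore ask:
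\begin{center}
\textit{How large can an arbitrary perturbation be before the low-rank phase disappears, and where does the perturbed phase begin and end?}
\end{center}

\subsection{Main Contributions}
Let $\hW\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and let the target be $Y=\hW+E$. Write $N$ for the depth, $\alpha$ for the initialization scale and $\eta$ for the step size. Our main result is Theorem~\ref{thm:main}.

\textit{Stability without symmetry.} Suppose that $\|E\|\le\delta<(\lambda_L-\lambda_{L+1})/2$ and that the skew-symmetric part of $E$ has norm at most $\delta'$. For $N=2$ the rank-$L$ phase always persists. For $N\ge3$ it persists if
\[
2\delta+2\delta'^2\sum_{i=1}^L\frac1{\lambda_i-2\delta}<\lambda_L-\lambda_{L+1}.
\]
This condition does not involve $n$, and one interval serves all such $E$.

\textit{Nonempty intervals at every depth.} In \cite{WC} the interval is shown to be nonempty only for $N=2$, under gaps between consecutive leading eigenvalues, and for $\eta=O(\alpha\ln(1/\alpha))$. We remove all three restrictions.

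\textit{Sharper error bounds.} For $N\ge3$ the iterate is within $O(\alpha^N)$ of the best rank-$L$ approximation of $Y$, and this order is exact. The perturbation term in the effective rank bound improves from $2L\|E\|/\lambda_1$ to the optimal $2(L-1)\|E\|/\lambda_1$. The approximation error depends on the $L$-th gap instead of the smallest gap in the spectrum.

\textit{Sharpness.} The half-gap threshold and the endpoints cannot be improved when $N=2$ or $E$ is symmetric. For $N\ge3$ we give a criterion for general targets and show that its constant can be improved by at most a factor of $22$.

The result has two limitations. The upper bounds required of $\alpha$ and $\eta$ are not explicit and may depend on $n$. Also, for $N\ge3$ and nonsymmetric $E$ we determine the critical noise level only up to the quadratic term above.

\subsection{Related Work}
\textit{Decoupled dynamics.} The closest works are \cite{WC} and \cite{CGMR}. Like \cite{GSD}, they reduce the dynamics to scalar equations. Bartlett, Helmbold and Long \cite{BHL} study convergence from the unscaled identity, where the question of a low-rank phase does not arise.

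\textit{Two factors.} For $N=2$ and random initialization, Jiang, Chen and Ding \cite{JCD} prove that gradient descent approaches the truncations of a general target one after another. They build on Ye and Du \cite{YD}; see also \cite{MBB}. Our depth-two argument adapts the method of \cite{JCD,YD} to the identity initialization. The main new content of this paper is the case $N\ge3$.

\textit{Three or more factors.} The equations for the product and its singular value decomposition under balanced gradient flow are due to \cite{ACH,ACHL}. The first, rank-one stage is analyzed in \cite{LLL,GGY}. Luo et al.\ \cite{Luo} find a monotone skew-symmetric error for the balanced flow. They prove convergence of gradient descent for four factors, with a balancing penalty and a target whose singular values are equal. We use a different monotone quantity, modeled on the trace functionals of isospectral flows \cite{Brockett}, and we control the loss of balance without a penalty.

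\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:dyn} controls the discretization error for $N\ge3$. Section~\ref{sec:int} establishes low-rank intervals for general targets, and Section~\ref{sec:stab} deduces the stability theorem. Section~\ref{sec:sharp} gives examples of sharpness, and Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Deep Matrix Factorization}
Let $\theta=(W_1,\dots,W_N)$ with $W_j\in\mathbb R^{n\times n}$. Put $W_{j:i}=W_j\cdots W_i$, where empty products equal $I$, and $W=W_{N:1}$. We study
\begin{equation}\label{eq:gd}
\theta(k+1)=\theta(k)-\eta\nabla\cL(\theta(k)),\qquad \cL(\theta)=\tfrac12\|W-Y\|_F^2,\qquad W_j(0)=\alpha I .
\end{equation}
The factor $\frac12$ gives the recursions used in \cite{CGMR,WC}. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $r(W)=\|W\|_*/\|W\|$ for the effective rank. Fix $1\le L<n$. The best rank-$L$ approximation of $X$ is $[X]_L$, and we abbreviate $Y_L=[Y]_L$ and $\hW_L=[\hW]_L$.

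We place the $k$-th iterate at time $t=\eta k$ and interpolate $\theta$ linearly. The argument $t$ refers to this path, and the argument $k$ counts iterations. A bar denotes the value at the latest iterate, $h\le\eta$ is the time since that iterate, and $g(t)=|\dot\theta(t)|$. For $1\le j<N$ set
\[
B_j=W_{N:j+2}^\top(Y-W)W_{j-1:1}^\top,\qquad D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top .
\]
Then $-\nabla_{W_j}\cL=W_{j+1}^\top B_j$ and $-\nabla_{W_{j+1}}\cL=B_jW_j^\top$. Consequently
\begin{gather}
\dot W_j=\bar W_{j+1}^\top\bar B_j,\qquad \dot W_{j+1}=\bar B_j\bar W_j^\top,\label{eq:vel}\\
D_j=\bar D_j+h^2\bigl(\dot W_{j+1}^\top\dot W_{j+1}-\dot W_j\dot W_j^\top\bigr),\qquad D_j(0)=0.\label{eq:imb}
\end{gather}

\subsection{Prior Results on Stability}
For symmetric $E$, suitable parameters and $k$ between two explicit times, \cite[Theorem 5.1]{WC} gives
\[
|r(\hW_L)-r(W(k))|\le 2L\frac{\|E\|}{\lambda_1}+3\eps\, r([Y^+]_L),
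\]
where $Y^+$ is the positive part of $Y$. Theorem 5.3 of \cite{WC} bounds $\|[W(k)]_L-\hW_L\|_F$ with leading term $4\sqrt{2L}\,\lambda_1\|E\|/\delta_s$, where $\delta_s$ is the smallest eigenvalue gap. We recall these results for comparison and do not use them.

\subsection{Spectral Conditions}
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $Y$. Let $\lambda_1(S)\ge\dots\ge\lambda_n(S)$ be the eigenvalues of $S=(Y+Y^\top)/2$. Besides Weyl's inequalities we use two standard facts \cite{Bhatia}. The Fan--Hoffman inequality says that $\lambda_i(S)\le\sigma_i$. Ky Fan's inequality says that, for orthogonal $U$ and $V$, any $\ell$ diagonal entries of $U^\top YV$ have sum at most $\sigma_1+\dots+\sigma_\ell$. Define
\[
\Delta=\sum_{i=1}^L\bigl(\sigma_i-\lambda_i(S)\bigr)\ge0,\qquad
\tau=\begin{cases}\ln(1/\alpha),&N=2,\\ \alpha^{2-N}/(N-2),&N\ge3.\end{cases}
\]
Fix $\Lambda>0$, $\mu>\nu>0$ and $\eps\in(0,1)$, and put $T=(1-\eps)\tau/\nu$. Until the end of Section~\ref{sec:int} we assume that $\|Y\|\le\Lambda$ and
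\begin{equation}\label{eq:cond}
\begin{cases}
\sigma_L\ge\mu,\quad \sigma_{L+1}\le\nu,\quad \lambda_n(S)\ge-\nu,&N=2,\\
\sigma_L-\Delta\ge\mu,\quad \sigma_{L+1}+\Delta\le\nu,&N\ge3.
\end{cases}
\end{equation}
The constants $c,C>0$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $(N,n,\Lambda,\mu,\nu,\eps)$. Each of $\alpha$ and $\eta$ is assumed to be smaller than such a constant. No relation between $\alpha$ and $\eta$ is imposed.

The first lemma combines known arguments. For boundedness see \cite{NRT}. The length estimate is the talweg argument of D'Acunto and Kurdyka \cite{DK}; see \cite{Josz} for discrete trajectories.

\begin{lemma}\label{lem:length}
We have $|\theta(t)|\lesssim1$, $|\nabla\cL(\theta(t))|\le2g(t)$ and $\int_0^\infty g\,dt\lesssim1$.
\end{lemma}
\begin{proof}
The set of $\theta$ with $\|W\|\le C$ and $\max_j\|D_j\|\le1$ is bounded. Otherwise, normalizing and passing to a limit would give $\theta\ne0$ with $W=0$ and all $D_j=0$. This is impossible, because $D_j=0$ for all $j$ implies that the factors have equal norms and $W^\top W=(W_1^\top W_1)^N$.

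The Hessian of $\cL$ is bounded near this set. Write $\cL_k=\cL(\theta(k))$ and $g_k=|\nabla\cL(\theta(k))|$. A step from the set satisfies $\cL_{k+1}\le\cL_k-\eta g_k^2/2$, and $|\nabla\cL|\le2g_k$ along it. By \eqref{eq:imb}, $\|D_j\|\le\sum_k\eta^2g_k^2\le2\eta\cL_0\le1$. Induction gives the first two claims.

Let $\mathcal B$ be a fixed closed ball containing the path. For $v\in\cL(\mathcal B)$ let $\phi(v)$ be the minimum of $|\nabla\cL|$ on $\mathcal B\cap\{\cL=v\}$. By semialgebraic choice there is a minimizer $\psi(Y,v)$ that is semialgebraic in $(Y,v)$. By cell decomposition, $\cL(\mathcal B)$ splits into finitely many points and intervals on which every coordinate of $\psi(Y,\cdot)$ is $C^1$ and monotone, and their number is bounded independently of $Y$ \cite{vdD}. Hence $\int|\partial_v\psi|\,dv\lesssim1$. Differentiating $\cL(\psi)=v$ gives $1/\phi\le|\partial_v\psi|$. Since $\phi\le2g_k$ on $[\cL_{k+1},\cL_k]$,
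\[
\sum_k\eta g_k\le\sum_{k:\,g_k>0}\frac{2(\cL_k-\cL_{k+1})}{g_k}\le4\int\frac{dv}{\phi(v)}\lesssim1.\qedhere
\]
\end{proof}

\section{Spectral Dynamics for Nonsymmetric Targets}\label{sec:dyn}
In this section $N\ge3$. The bound $\|D_j\|\lesssim\eta$ is too weak for our purpose, since the factors have singular values of order $\alpha$ and $\eta$ may be far larger than $\alpha^2$. We show that the imbalance is small relative to every scale present in the factors.

\subsection{Relative Balancedness}
The product $W$ is piecewise polynomial in $t$. While it is invertible, it has a piecewise analytic singular value decomposition \cite{BBMN}, which we write as
\[
W=Us^NV^\top,\qquad s=\diag(s_1,\dots,s_n),\qquad s_1\ge\dots\ge s_n>0 .
\]
Differential relations below hold outside a locally finite set of times. Put
\[
M=U^\top YV,\qquad R=M-s^N,\qquad F_j=W_{j:1}Vs^{-j},\qquad \Gamma_j=F_j^\top F_j .
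\]
Then $F_0=V$, $F_N=U$, $\Gamma_0=\Gamma_N=I$, and
\begin{equation}\label{eq:frames}
W_j=F_jsF_{j-1}^{-1},\qquad W_{N:j+1}=Us^{N-j}F_j^{-1},\qquad B_j=F_{j+1}^{-\top}s^{N-j-1}Rs^{j-1}F_{j-1}^\top .
\end{equation}
For balanced factors every $\Gamma_j$ equals $I$. We measure the deviation by
\[
m_{ab}=\frac{s_a}{s_b}+\frac{s_b}{s_a},\qquad x_a=\max_j\sum_bm_{ab}|(\Gamma_j-I)_{ab}|,\qquad \chi=\max_j\|s^{-1}(\Gamma_j-I)s\|_F .
\]
Since $\Gamma_j$ is symmetric, $\chi\asymp\max_ax_a$. Moreover, $\chi$ is continuous in $t$, because $Vs^{-1}\Gamma_jsV^\top$ is a product of $W_{j:1}^\top W_{j:1}$ and powers of $W^\top W$.

The weights satisfy $m_{ab}\le m_{ai}m_{ib}$. For small $\chi$ the Neumann series therefore gives
\begin{equation}\label{eq:graded}
m_{ab}\,|(\Gamma_j^{\pm1}-I)_{ab}|\le2\min\{x_a,x_b\}.
\end{equation}
In particular, $F_j$ and
\begin{equation}\label{eq:ratio}
W_j^{-1}W_{j+1}^\top=F_{j-1}(s^{-1}\Gamma_j^{-1}s)F_{j+1}^\top
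\end{equation}
are then bounded and have bounded inverses.

\begin{lemma}\label{lem:static}
Let $G_j=s^{-1}F_j^{-1}D_jF_j^{-\top}s^{-1}$. If $\chi$ is smaller than a suitable constant, then $x_a\lesssim\max_{j,b}|(G_j)_{ab}|$ for every $a$.
\end{lemma}
\begin{proof}
By \eqref{eq:frames}, $G_j=(s^{-1}\Gamma_j^{-1}s)\Gamma_{j+1}(s\Gamma_j^{-1}s^{-1})-\Gamma_{j-1}^{-1}$. Fix $a,b$ and put $\gamma_j=(\Gamma_j-I)_{ab}$. Expand $G_j$ in the matrices $\Gamma_i-I$. In each term of order at least two, row $a$ of the first factor is $O(x_a)$ and the remaining factors are $O(\chi)$. Thus
\[
(G_j)_{ab}=\gamma_{j+1}+\gamma_{j-1}-m_{ab}\gamma_j+O(x_a\chi),\qquad\gamma_0=\gamma_N=0.
\]
The tridiagonal matrix of size $N-1$ with diagonal $m_{ab}$ and off-diagonal $-1$ has smallest eigenvalue $m_{ab}-2\cos(\pi/N)\gtrsim m_{ab}$. Hence $m_{ab}|\gamma_j|\lesssim\max_i|(G_i)_{ab}|+x_a\chi$. Sum over $b$ and absorb the last term.
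\end{proof}

Let $c_1\in(0,1)$ be a constant, to be fixed in Section~\ref{sec:int}. Call an index $a$ \emph{large} at time $t$ if $s_a(t')\ge c_1$ for some $t'\le t$, and \emph{small} otherwise. Let $\rho(t)$ be the largest $s_a(t)$ with $a$ small, or $0$ if there is none. Define
\[
\beta=\max_j\|\bar B_j\|,\qquad w=\rho^{N-3}\sum_{a\text{ small}}s_ax_a,\qquad e=\chi g+w+\eta(g+\beta^2).
\]
Let $\omega\in(0,1]$ be so small that \eqref{eq:graded} and Lemma~\ref{lem:static} apply when $\chi\le\omega$. We work on an interval $[0,t_*]$ under the following hypotheses, which are verified in Lemma~\ref{lem:sep}.
\begin{itemize}
\item[(H1)] $W$ is invertible, $\chi\le\omega$, and $\int_0^{t_*}e\,dt\le\omega$.
\item[(H2)] $s_a\ge c_1/2$ whenever $a$ is large.
\item[(H3)] $\rho>0$, and on each interval $J$ where the set of large indices is constant,
\[
\int_J\rho^{N-1}dt\lesssim1,\qquad \int_{J\cap[t',t_*]}\rho^{N-3}dt\lesssim\frac1{\rho(t')}\quad\text{for all }t'\in J.
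\]
\end{itemize}
Implied constants may depend on $c_1$ but never on $\omega$.

The next lemma says that the product follows the balanced flow of \cite{ACH} up to a relative error $e$.

\begin{lemma}\label{lem:prod}
Assume (H1) and (H2). Then:
\begin{enumerate}
\item[(i)] $|R_{il}|\lesssim g$ if $i$ or $l$ is large, and $\beta\lesssim g+\rho^{N-2}$;
\item[(ii)] $\|W_j^{-1}(\dot W_j+\nabla_{W_j}\cL)\|\lesssim e$ for $j<N$, and $\|(\dot W_N+\nabla_{W_N}\cL)W_N^{-1}\|\lesssim e$;
\item[(iii)] with $K_{ab}=\sum_{j=1}^Ns_a^{2(N-j)}s_b^{2(j-1)}$,
\[
(U^\top\dot WV)_{ab}=K_{ab}R_{ab}+O\bigl(e\max\{s_a,s_b\}^N\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $-\nabla_{W_1}\cL=F_1^{-\top}s^{N-1}RV^\top$ and $-\nabla_{W_N}\cL=URs^{N-1}F_{N-1}^\top$. Lemma~\ref{lem:length} and (H2) give the first claim. The second follows from \eqref{eq:frames} and $\|B_j-\bar B_j\|\lesssim\eta g$.

(ii) For $j<N$, \eqref{eq:vel} and \eqref{eq:ratio} give $W_j=\bar W_j(I+O(\eta))$ and
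\[
\dot W_j+\nabla_{W_j}\cL=W_{j+1}^\top(\bar B_j-B_j)-h\bar W_j\bar B_j^\top\bar B_j .
\]
After multiplication by $W_j^{-1}$, the two terms are $O(\eta g)$ and $O(\eta\beta^2)$. For $j=N$ use $W_N=(I+O(\eta))\bar W_N$ and
\[
\dot W_N+\nabla_{W_N}\cL=(\bar B_{N-1}-B_{N-1})W_{N-1}^\top-h\bar B_{N-1}\bar B_{N-1}^\top\bar W_N .
\]

(iii) Insert (ii) into $\dot W=\sum_jW_{N:j+1}\dot W_jW_{j-1:1}$. The errors contribute matrices $s^{N-j+1}O(e)s^{j-1}$ and $O(e)s^N$ to $U^\top\dot WV$, which have the stated size. What remains is $\cA(Y-W)$, where
\[
\cA(Z)=\sum_jW_{N:j+1}W_{N:j+1}^\top ZW_{j-1:1}^\top W_{j-1:1}.
\]
The $(a,b)$ entry of $U^\top\cA(Y-W)V$ is
\begin{equation}\label{eq:terms}
\sum_{j,i,l}s_a^{N-j}(\Gamma_j^{-1})_{ai}\,s_i^{N-j}R_{il}\,s_l^{j-1}(\Gamma_{j-1})_{lb}\,s_b^{j-1}.
\end{equation}
Replacing both Gram matrices by $I$ gives $K_{ab}R_{ab}$. Consider an error term containing $(\Gamma_j^{-1}-I)_{ai}$, so that $j<N$. If $j\ge2$, use $|(\Gamma_j^{-1}-I)_{ai}|\lesssim x_i$ and $s_l|(\Gamma_{j-1})_{lb}|\lesssim s_b$. If $j=1$, use $s_i|(\Gamma_1^{-1}-I)_{ai}|\lesssim s_ax_i$. In both cases the term is at most
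\[
C\max\{s_a,s_b\}^N\,x_i\,s_i^{p}s_l^{N-2-p}|R_{il}|\qquad\text{for some }1\le p\le N-2 .
\]
The factor after the maximum is $O(\chi g)$ if $i$ or $l$ is large, and $O(w)$ otherwise. Terms containing $(\Gamma_{j-1}-I)_{lb}$ are treated in the same way, with left and right exchanged.
\end{proof}

\subsection{Propagation of the Discretization Error}
By \eqref{eq:imb}, each step adds matrices $\pm h^2\xi\xi^\top$ to $D_j$. We now follow one such vector $\xi$ relative to the later factors.

\begin{lemma}\label{lem:vector}
Assume (H1)--(H3). Fix $j<N$, $\xi\in\mathbb R^n$ and $t'\le t_*$. Put
\[
q=W_j^{-1}\xi,\qquad p=F_{j-1}^{-1}q=s^{-1}F_j^{-1}\xi,\qquad f=\rho^{N-3}\sum_{a\text{ small}}s_a|p_a| .
\]
Then $\sup_{[t',t_*]}|q|+\int_{t'}^{t_*}f\,dt\lesssim|q(t')|$.
\end{lemma}
\begin{proof}
The set of large indices changes at most $n$ times, and $q$ is continuous. It therefore suffices to treat one interval $J$ as in (H3) that starts at $t'$. Normalize $|q(t')|=1$, so that $|\xi|\lesssim1$.

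\textbf{Bounding $\int f$.} Let $\ell$ be the number of large indices. Let $\Pi$ be the spectral projector of $P=W_jW_j^\top$ for its $\ell$ largest eigenvalues, and put $\Pi^\perp=I-\Pi$. Let $t''$ be the first time in $J$ at which $\rho$ is at least a suitably small constant, or the end of $J$ if there is no such time. The singular values of $W_j$ are comparable to the $s_a$. Hence on $[t',t'')$ we have $\|\Pi^\perp W_j\|\lesssim\rho$, and the $\ell$ largest eigenvalues of $P$ are separated from the others by a constant.

By \eqref{eq:vel},
\[
\dot P=W_j\dot W_j^\top+\bar W_{j+1}^\top\bigl(\dot W_{j+1}+h\bar B_j\dot W_j^\top\bigr).
\]
As $W_j^{-1}\bar W_{j+1}^\top$ is bounded, $\|W_j^{-1}\dot P\|\lesssim g$. Therefore $\|\dot\Pi\|\lesssim\|\Pi^\perp\dot P\|\lesssim\rho g$, and
\[
|\Pi^\perp(t)\xi|\lesssim\rho(t')+\int_{t'}^t\rho g .
\]
Next, $\Pi\xi=P\xi'$ with $|\xi'|\lesssim1$, and row $a$ of $F_j^{-1}P=s\Gamma_{j-1}^{-1}sF_j^\top$ is $O(s_a^2+s_ax_a)$. Since $s_ap_a=(F_j^{-1}\xi)_a$, we obtain
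\[
f\lesssim\rho^{N-3}\Bigl(\rho(t')+\int_{t'}^t\rho g\Bigr)+\rho^{N-1}+w\qquad\text{on }[t',t'').
\]
By (H3) and Fubini's theorem, the integral of the right side is $O(1+\int g+\int w)=O(1)$. On the rest of $J$ we have $f\lesssim\rho^{N-3}$, whose integral is $O(1/\rho(t''))=O(1)$.

\textbf{Bounding $|q|$.} We have $\dot q=-W_j^{-1}\dot W_jq$. Put $p''=\Gamma_{j-1}p$ and $p'=s\Gamma_j^{-1}s^{-1}p''$. Lemma~\ref{lem:prod}(ii), \eqref{eq:frames} and \eqref{eq:ratio} give
\[
\frac12\frac{d}{dt}|q|^2=-\sum_{i,l}p_i'\,s_i^{N-j-1}R_{il}\,s_l^{j-1}p_l''+O(e|q|^2).
\]
Terms with a large index are $O(g|q|^2)$. By \eqref{eq:graded}, $|p_a'|+|p_a''|\lesssim|p_a|+x_a|q|$. The two exponents add up to $N-2\ge1$, so a term with two small indices is at most
\[
C\rho^{N-3}\bigl(s_i|p_i'|+s_l|p_l''|\bigr)|q|\lesssim(f+w|q|)\,|q| .
\]
Thus $\frac d{dt}|q|\lesssim f+(g+e)|q|$, and Gr\"onwall's inequality finishes the proof.
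\end{proof}

\begin{proposition}\label{prop:error}
Under (H1)--(H3), $\ \sup_{[0,t_*]}\chi+\int_0^{t_*}e\,dt\lesssim\eta$.
\end{proposition}
\begin{proof}
Since $\rho^{2N-4}\le\rho^{N-1}$, Lemmas~\ref{lem:length} and \ref{lem:prod}(i) and (H3) give $\int_0^{t_*}\beta^2dt\lesssim1$. Let $\beta_k$ be the value of $\beta$ on step $k$, and put $h_k=\min\{\eta,t_*-\eta k\}$ for $\eta k<t_*$. Then $\sum_kh_k^2\beta_k^2\lesssim\eta$.

By \eqref{eq:imb}, step $k$ adds to $D_j$ the matrices $\xi\xi^\top$ with coefficients of modulus at most $h_k^2$, where $\xi$ runs over the columns of $\dot W_{j+1}^\top$ and $\dot W_j$. By \eqref{eq:vel} and \eqref{eq:ratio}, these columns satisfy $|W_j^{-1}\xi|\lesssim\beta_k$ at time $\eta k$. At a later time, $\xi\xi^\top$ contributes $pp^\top$ to $G_j$, with $p=p^\xi$ as in Lemma~\ref{lem:vector}. That lemma gives $|p^\xi|\lesssim\beta_k$ and $\int f^\xi\lesssim\beta_k$. By Lemma~\ref{lem:static},
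\[
x_a(t)\lesssim\sum_{\eta k<t}h_k^2\beta_k\sum_{j,\xi}|p_a^\xi(t)| .
\]
Hence both $\chi$ and $\int w$ are $O(\sum_kh_k^2\beta_k^2)=O(\eta)$. The other terms of $e$ now have integral $O(\eta)$ as well.
\end{proof}

\section{Low-Rank Intervals}\label{sec:int}
\subsection{Depth at Least Three}
The growth of $s_a$ is driven by $M_{aa}$, which changes as the singular vectors rotate. We control all these rates through the single quantity
\[
\Phi=\sum_{a=1}^LM_{aa}.
\]
Fix $\zeta\in(0,1)$ such that
\[
3\zeta<\mu-\nu,\qquad (1+\tfrac\eps2)(1-\zeta)(\mu-2\zeta)\ge\mu,\qquad(1-\eps)(1+\zeta)(\nu+\zeta)\le(1-\tfrac\eps2)\nu,
\]
and set $c_1=\zeta^{1/N}/2$.

\begin{lemma}\label{lem:sep}
Let $N\ge3$. For $(1+\eps/2)\tau/\mu\le t\le T$ we have $s_L\ge c_1/2$, $s_{L+1}\asymp\alpha$, $\chi\lesssim\eta$, and
\begin{equation}\label{eq:Phi}
\Phi\ge\sigma_1+\dots+\sigma_L-\Delta-\zeta .
\end{equation}
\end{lemma}
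\begin{proof}
We choose a small constant $\vartheta$, then $\omega$, and finally the bounds on $\eta$ and $\alpha$.

\textbf{Initial phase.} Let $\hat t=\alpha^{N-2}t\le\vartheta$ and $\alpha^N\le\vartheta$. As long as all factors are $O(\alpha)$, their velocities are $O(\alpha^{N-1})$. Hence $W_j=\alpha(I+O(\hat t))$ and $\dot W_j=\alpha^{N-1}(Y+O(\vartheta))$. It follows that
\[
W=\alpha^N\bigl(I+N\hat t\,(Y+O(\vartheta))\bigr),\qquad W^\top W=\alpha^{2N}\bigl(I+2N\hat t\,(S+O(\vartheta))\bigr).
\]
For $\hat t>0$ the columns of $V$ are thus ordered eigenvectors of a symmetric matrix $S+O(\vartheta)$, and $U=V+O(\vartheta)$. By Weyl's inequality,
\[
M_{aa}=\lambda_a(S)+O(\vartheta),\qquad s_a=\alpha\bigl(1+\hat t\,(\lambda_a(S)+O(\vartheta))\bigr).
\]
The Fan--Hoffman inequality and \eqref{eq:cond} give $\lambda_L(S)\ge\mu$ and $\lambda_{L+1}(S)\le\nu$. Put $t_\circ=\vartheta\alpha^{2-N}$ and $c_2=\vartheta(\mu-\nu)/4$. If $\vartheta$ is small, then
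\begin{equation}\label{eq:rates}
M_{aa}\ge\mu-\zeta\quad(a\le L),\qquad M_{bb}\le\nu+\zeta\quad(b>L)
\end{equation}
on $(0,t_\circ]$. Moreover, at time $t_\circ$ we have $s_L\ge(1+2c_2)s_{L+1}$, and \eqref{eq:Phi} holds with $\zeta/2$ in place of $\zeta$.

Now let $t_*\le T$ be such that (H1) and (H2) hold on $[0,t_*]$ and
\begin{equation}\label{eq:gap}
s_L\ge(1+c_2)s_{L+1}\qquad\text{for }t_\circ\le t\le t_* .
\end{equation}
This is true for small $t_*$. We will show that all these inequalities are then strict and that $s_n\gtrsim\alpha$. By continuity they hold with $t_*=T$.

\textbf{Near-monotonicity of $\Phi$.} Let $u_a,v_a$ be the columns of $U,V$. The dilation $\bigl(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\bigr)$ has eigenvalues $\pm s_a^N$ and eigenvectors $(u_a,\pm v_a)/\sqrt2$. The quantity $\Phi$ is the inner product of its top-$L$ spectral projector with the dilation of $Y$. Put $Z=U^\top\dot WV$. Differentiating the projector gives, for $t\ge t_\circ$,
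\[
\dot\Phi=\sum_{a\le L<b}\frac{(M_{ab}+M_{ba})(Z_{ab}+Z_{ba})}{2(s_a^N-s_b^N)}
+\sum_{a\le L,\ b\ne a}\frac{(M_{ab}-M_{ba})(Z_{ab}-Z_{ba})}{2(s_a^N+s_b^N)} .
\]
Insert Lemma~\ref{lem:prod}(iii). Since $R_{ab}=M_{ab}$ for $a\ne b$ and $K_{ab}=K_{ba}>0$, the main terms are positive multiples of squares. By \eqref{eq:gap}, every denominator is comparable to $\max\{s_a,s_b\}^N$. Hence $\dot\Phi\ge-Ce$, and \eqref{eq:Phi} holds on $[t_\circ,t_*]$ if $\omega$ is small.

For $a\le L<b$, Ky Fan's inequality gives $\Phi-M_{aa}\le\sum_{i<L}\sigma_i$ and $\Phi+M_{bb}\le\sum_{i\le L+1}\sigma_i$. Together with \eqref{eq:Phi} and \eqref{eq:cond}, this extends \eqref{eq:rates} to $(0,t_*]$.

\textbf{Growth of the singular values.} The diagonal case of Lemma~\ref{lem:prod}(iii) reads $\frac d{dt}\ln s_a=s_a^{N-2}(M_{aa}-s_a^N)+O(e)$. Define
\[
y_a(t)=\alpha\exp\int_0^ts_a^{N-2}(M_{aa}-s_a^N),\qquad z_a=\frac{y_a^{2-N}}{N-2}.
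\]
Then $y_a/s_a=1+O(\omega)$, $z_a(0)=\tau$, and
\[
\dot z_a=-(s_a/y_a)^{N-2}(M_{aa}-s_a^N).
\]
Take $\omega$ so small that $y_a/s_a\in[\frac34,\frac43]$ and $(s_a/y_a)^{N-2}\in[1-\zeta,1+\zeta]$.

Since $|\dot z_a|\lesssim1$, we have $z_a\lesssim\tau$, and so $s_a\gtrsim\alpha$ for all $a$. For $b>L$, \eqref{eq:rates} gives $z_b\ge\tau-(1+\zeta)(\nu+\zeta)T\ge\eps\tau/2$. Hence $s_b\asymp\alpha$, and $b$ stays small.

For $a\le L$ we have $M_{aa}-s_a^N\ge\mu-2\zeta$ whenever $s_a\le2c_1$. While $a$ is small, $\dot z_a\le-(1-\zeta)(\mu-2\zeta)$. As $z_a>0$, the index $a$ cannot be small at time $(1+\eps/2)\tau/\mu$. Also, $y_a$ increases whenever $y_a\le c_1$. Once $a$ is large, therefore, $y_a\ge\frac34c_1$ and $s_a\ge\frac9{16}c_1$. So (H2) is strict.

While $L$ is small,
\[
\frac d{dt}\ln\frac{y_L}{y_{L+1}}\ge s_L^{N-2}(\mu-2\zeta)-s_{L+1}^{N-2}(\nu+\zeta)\ge0 ,
\]
which gives $s_L/s_{L+1}\ge(1+2c_2)(1-C\omega)>1+c_2$ for $t\ge t_\circ$. When $L$ is large, $s_L/s_{L+1}\gtrsim1/\alpha$. So \eqref{eq:gap} is strict.

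\textbf{Verification of (H3).} On an interval $J$ we have $\rho=s_a$ for one index $a\le L+1$. If $a=L+1$, then $\rho\asymp\alpha$ and $J$ has length $O(\alpha^{2-N})$, which gives both bounds. If $a\le L$, then $\dot y_a\gtrsim y_a^{N-1}$, and so
\[
\int_J\rho^{N-1}dt\lesssim\int_J\dot y_a\,dt\lesssim1,\qquad
\int_{J\cap[t',t_*]}\rho^{N-3}dt\lesssim\int_{y_a(t')}^\infty\frac{dy}{y^2}\lesssim\frac1{\rho(t')} .
\]
Proposition~\ref{prop:error} now yields $\chi+\int e\lesssim\eta$. For small $\eta$ the inequalities in (H1) are strict, and the proof is complete.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $N\ge3$. If $(1+\eps)\tau/\mu\le\eta k\le T$, then $\|W(k)-Y_L\|\asymp\alpha^N$.
\end{lemma}
\begin{proof}
The lower bound holds because $\|W-Y_L\|\ge s_{L+1}^N$. For the upper bound we work on the interval of Lemma~\ref{lem:sep}. Put $X=[W]_L$ and
\[
\cE(W)=\tfrac12\|Y-X\|_F^2-\tfrac12\|Y-Y_L\|_F^2 .
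\]
Write $Y-W=R'+R''$, where $R''$ collects the entries $R_{il}$ with $i,l>L$. Then $R'$ is the projection of $Y-X$ onto the tangent space at $X$ of the manifold of rank-$L$ matrices.

We claim that
\begin{equation}\label{eq:PL}
\|X-Y_L\|_F^2\asymp\cE\asymp\|R'\|_F^2 .
\end{equation}
Consider the pairs $(Y,X)$ with $\|Y\|\le\Lambda$ that satisfy \eqref{eq:cond} and \eqref{eq:Phi}, where $X$ has rank $L$ and nonzero singular values in $[(c_1/2)^N,C]$. They form a compact set. If $R'=0$, then $X$ consists of $L$ singular triples of $Y$, and $\Phi$ is the sum of their singular values. Since $\Delta+\zeta<\sigma_L-\sigma_{L+1}$, \eqref{eq:Phi} forces $X=Y_L$. At $Y_L$, the Hessian of $\frac12\|Y-X\|_F^2$ on the manifold has eigenvalues $1$ and $1\pm\sigma_b/\sigma_a$ for $a\le L<b$. All are at least $1-\nu/\mu$. So \eqref{eq:PL} follows from Taylor's theorem near $Y_L$ and from compactness elsewhere.

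The map $W\mapsto[W]_L$ has bounded second derivatives in a fixed neighborhood of each iterate. Its differential takes values in the tangent space and differs from the tangent projection by $O(s_{L+1}^N)$. Hence $\nabla\cE=-R'+O(\alpha^N\|R'\|)$.

One step gives $W(k+1)-W(k)=\eta\cA(R'+R'')+O(\eta^2g^2)$, and $g\lesssim\|R'\|+\alpha^{N-1}$. All terms of $\langle R',\cA(R')\rangle$ are nonnegative. Those with $j=1$ and $j=N$ show that $\langle R',\cA(R')\rangle\gtrsim\|R'\|_F^2$.

We also have $\|\cA(R'')\|\lesssim\alpha^N$. Indeed, for $i,l>L$ in \eqref{eq:terms}, the factor $s_i^{N-j}s_l^{j-1}$ is $O(\alpha^{N-1})$. A further factor $\alpha$ comes from $s_a|(\Gamma_j^{-1})_{ai}|\lesssim s_i$ if $j<N$, and from $|(\Gamma_{N-1})_{lb}|s_b\lesssim s_l$ if $j=N$.

Taylor's theorem, Young's inequality and \eqref{eq:PL} now give
\[
\cE(W(k+1))\le(1-c\eta)\,\cE(W(k))+C\eta\alpha^{2N}.
\]
The time $\eps\tau/(2\mu)$ is much larger than $\ln(1/\alpha)$. Once it has elapsed, $\cE\lesssim\alpha^{2N}$. Finally use \eqref{eq:PL} and $\|W-X\|\lesssim\alpha^N$.
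\end{proof}

\subsection{Depth Two}
The next proof uses the symmetrization of \cite{YD} and the geometrically growing error bounds of \cite{JCD}. Its notation is local.

\begin{lemma}\label{lem:two}
Let $N=2$. There is a constant $\kappa>0$ such that $\|W(k)-Y_L\|\lesssim\alpha^\kappa$ whenever $(1+\eps)\tau/\mu\le\eta k\le T$.
\end{lemma}
\begin{proof}
Let $Y=U\Sigma V^\top$ be a singular value decomposition, and put $P=U^\top W_2$ and $Q=V^\top W_1^\top$. Subscripts $1$ and $2$ denote the first $L$ rows and the remaining rows of $P,Q$, and the corresponding diagonal blocks of $\Sigma$. A superscript $+$ denotes the next iterate. We have $P_2^+=P_2(I-\eta Q^\top Q)+\eta\Sigma_2Q_2$, and likewise for $Q_2$. By Lemma~\ref{lem:length} and induction,
\[
\|P_2\|,\|Q_2\|\le b_k:=\alpha(1+\eta\nu)^k\le\alpha^\eps\qquad(\eta k\le T).
\]
Put $X=(P_1+Q_1)/2$, $Z=(P_1-Q_1)/2$, $H=\Sigma_1-XX^\top$ and $\Omega=ZX^\top-XZ^\top$.

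\textbf{Bounding $Z$.} We show by induction that $\|Z\|_F\le\sqrt n\,b_k$, which is true for $k=0$. Under this bound,
\begin{gather*}
X^+=X+\eta HX+O(\eta b_k^2),\qquad Z^+=Z-\eta(HZ+\Omega X)+O(\eta b_k^2),\\
H^+=H-\eta(HXX^\top+XX^\top H)+O(\eta^2\|H\|+\eta b_k^2).
\end{gather*}
Substituting $XX^\top=\Sigma_1-H$ gives $H^+\succeq(I-\eta\Sigma_1)H(I-\eta\Sigma_1)-C\eta(\eta+\alpha^\eps)I$. As $H(0)\succeq0$, it follows that $H\succeq-C(\eta+\alpha^\eps)I$. Also $\langle Z,\Omega X\rangle=\frac12\|\Omega\|_F^2\ge0$. Hence
\[
\|Z^+\|_F\le\sqrt n\,b_k\bigl(1+C\eta(\eta+\alpha^\eps)\bigr)\le\sqrt n\,b_{k+1}.
\]

\textbf{Growth of $X$.} Let $y$ be a unit vector supported on the first $L$ coordinates, and put $u=Uy$, $v=Vy$. Then $(u+v)^\top Yv\ge\sigma_L+\lambda_n(S)\ge\mu-\nu$, so $|u+v|\ge(\mu-\nu)/\Lambda$. Thus the smallest singular value $x_k$ of $X(k)$ satisfies $x_0\ge c_0\alpha$ for a constant $c_0>0$. From $I+\eta H=(I+\eta\Sigma_1+O(\eta^2))(I-\eta XX^\top)$ we get
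\[
x_{k+1}\ge(1+\eta\mu-C\eta^2)(1-\eta x_k^2)x_k-C\eta b_k^2,
\]
and the right side increases with $x_k$. Choose $\zeta'>0$ with $\mu-2\zeta'>\nu$ and $(1+\eps/2)(\mu-3\zeta')>\mu$. Put
\[
\ell_k=\min\bigl\{c_0\alpha(1+\eta(\mu-2\zeta'))^k,\sqrt{\zeta'}\bigr\}.
\]
Since $b_k^2\lesssim\alpha^\eps\ell_k$, induction gives $x_k\ge\ell_k$. In particular, $x_k^2\ge\zeta'$ once $\eta k\ge(1+\eps/2)\tau/\mu$.

\textbf{Convergence.} From then on, $\|H^+\|_F\le(1-\eta\zeta')\|H\|_F+C\eta\alpha^{2\eps}$. For $\eta k\ge(1+\eps)\tau/\mu$ we conclude that $\|W-Y_L\|\lesssim\|H\|+b_k\lesssim\alpha^{\eps\zeta'/(2\mu)}+\alpha^\eps$.
\end{proof}

Lemmas~\ref{lem:conv} and \ref{lem:two} together prove the following criterion for general targets.

\begin{theorem}\label{thm:general}
Let $N\ge2$, $1\le L<n$, $\Lambda>0$, $\mu>\nu>0$ and $\eps\in(0,1)$. There are $\alpha_0,\eta_0,C,\kappa>0$, depending only on these parameters and with $\kappa=N$ if $N\ge3$, for which the following holds. If $\|Y\|\le\Lambda$, $Y$ satisfies \eqref{eq:cond}, $0<\alpha\le\alpha_0$ and $0<\eta\le\eta_0$, then
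\[
\|W(k)-Y_L\|\le C\alpha^\kappa\qquad\text{whenever}\qquad\frac{(1+\eps)\tau}{\eta\mu}\le k\le\frac{(1-\eps)\tau}{\eta\nu}.
\]
In particular, for $N\ge3$ a rank-$L$ interval exists whenever $\sigma_L-\sigma_{L+1}>2\Delta$.
\end{theorem}

\section{Stability under Nonsymmetric Perturbations}\label{sec:stab}
We now express condition \eqref{eq:cond} through the noiseless spectrum and the size of the noise.

\begin{theorem}\label{thm:main}
Let $\hW\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $N\ge2$, $1\le L<n$, $\gamma=\lambda_L-\lambda_{L+1}$, $0<\delta<\gamma/2$ and $0\le\delta'\le\delta$. Define
\[
\Delta_*=0\quad(N=2),\qquad\Delta_*=\sum_{i=1}^L\frac{\delta'^2}{\lambda_i-2\delta}\quad(N\ge3),
\]
and assume that
\begin{equation}\label{eq:main}
2\delta+2\Delta_*<\gamma .
\end{equation}
For $\eps\in(0,1)$ put
\[
T_0=\frac{(1+\eps)\,\tau}{\eta(\lambda_L-\delta-\Delta_*)},\qquad T_1=\frac{(1-\eps)\,\tau}{\eta(\lambda_{L+1}+\delta+\Delta_*)} .
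\]
Then $T_0<T_1$ if $\eps<(\gamma-2\delta-2\Delta_*)/(\lambda_L+\lambda_{L+1})$.

There are $\alpha_0,\eta_0,C,\kappa>0$, depending only on $N,L,\hW,\delta,\delta',\eps$ and with $\kappa=N$ if $N\ge3$, for which the following holds. Let $E\in\mathbb R^{n\times n}$ be any matrix with $\|E\|\le\delta$ and $\frac12\|E-E^\top\|\le\delta'$. Run \eqref{eq:gd} with $Y=\hW+E$, $0<\alpha\le\alpha_0$ and $0<\eta\le\eta_0$. Then for every $k\in[T_0,T_1]$,
\begin{align}
\|W(k)-Y_L\|&\le C\alpha^\kappa,\label{eq:m1}\\
|r(\hW_L)-r(W(k))|&\le2(L-1)\frac{\|E\|}{\lambda_1}+C\alpha^\kappa,\label{eq:m2}\\
\|W(k)-\hW_L\|&\le\frac{4\lambda_L}{\gamma}\|E\|+C\alpha^\kappa.\label{eq:m3}
\end{align}
\end{theorem}
\begin{proof}
The statement about $T_0<T_1$ is a rearrangement. We apply Theorem~\ref{thm:general} with $\Lambda=\lambda_1+\delta$, $\mu=\lambda_L-\delta-\Delta_*$ and $\nu=\lambda_{L+1}+\delta+\Delta_*$.

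\textbf{Verifying \eqref{eq:cond}.} By Weyl's inequalities, $\sigma_i$ and $\lambda_i(S)$ are within $\|E\|$ of $\lambda_i$. This settles the case $N=2$. For $N\ge3$ it remains to show that $\Delta\le\Delta_*$. Let $A=(E-E^\top)/2$. The dilation of $Y$ is orthogonally similar to the left side of
\[
\begin{pmatrix}S&A^\top\\A&-S\end{pmatrix}\preceq\begin{pmatrix}S+(\delta'^2/z)I&0\\0&(\delta+z)I\end{pmatrix},
\]
and this inequality holds for every $z>0$. For $i\le L$ take $z=\lambda_i-2\delta$, so that $\delta+z\le\lambda_i(S)$. Comparing $i$-th eigenvalues gives $\sigma_i\le\lambda_i(S)+\delta'^2/(\lambda_i-2\delta)$. Summing over $i$ proves $\Delta\le\Delta_*$, and \eqref{eq:m1} follows.

\textbf{Effective rank.} We have
\[
r(Y_L)-r(\hW_L)=\sum_{i=2}^L\Bigl(\frac{\sigma_i-\lambda_i}{\lambda_1}+\frac{\sigma_i}{\sigma_1}\cdot\frac{\lambda_1-\sigma_1}{\lambda_1}\Bigr).
\]
Each summand has modulus at most $2\|E\|/\lambda_1$. Since $\|Y_L\|\ge\mu$, the function $r$ is Lipschitz near $Y_L$, and \eqref{eq:m2} follows from \eqref{eq:m1}.

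\textbf{Approximation error.} Let $P$ and $Q$ project onto the leading $L$ left and right singular vectors of $Y$, and let $P_0$ project onto the leading $L$ eigenvectors of $\hW$. Wedin's theorem \cite{Wedin} gives
\[
\max\{\|P-P_0\|,\|Q-P_0\|\}\le\frac{\|E\|}{\sigma_L-\lambda_{L+1}}\le\frac{2\|E\|}\gamma<1 .
\]
From $Y_L-\hW_L=PE+P^\perp EP_0+PP_0^\perp\hW-YQ^\perp P_0$ we obtain
\[
\|Y_L-\hW_L\|\le2\|E\|+(2\lambda_{L+1}+\|E\|)\frac{2\|E\|}\gamma\le\frac{4\lambda_L}\gamma\|E\| .
\]
Together with \eqref{eq:m1}, this proves \eqref{eq:m3}.
\end{proof}

\begin{remark}
The choice $\delta'=\delta$ allows every matrix of norm at most $\delta$. Condition \eqref{eq:main} then holds, for example, if $\delta\le\gamma/4$ and $8\delta^2\sum_{i\le L}\lambda_i^{-1}<\gamma$. Since $Y_L-\hW_L$ has rank at most $2L$, the Frobenius version of \eqref{eq:m3} has leading term $4\sqrt{2L}\,\lambda_L\|E\|/\gamma$. Thus $\lambda_L/\gamma$ replaces the ratio $\lambda_1/\delta_s$ of \cite{WC}.
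\end{remark}

\section{Illustrations of Sharpness}\label{sec:sharp}
A symmetric target decouples into the recursions $d(k+1)=d(k)+\eta d(k)^{N-1}(\lambda-d(k)^N)$ with $d(0)=\alpha$, one for each eigenvalue $\lambda$ \cite{CGMR}. The next lemma gives explicit passage times under an explicit step size bound. It replaces the additive term of order $1/\alpha$ in the iteration count of \cite{WC} by a logarithm.

\begin{lemma}\label{lem:scalar}
Let $\alpha<d_*<\lambda^{1/N}$ and $\eta\le(N\lambda^{2-2/N})^{-1}$. Then $d(k)$ is nondecreasing and at most $\lambda^{1/N}$, and
\begin{align*}
d(k)\le d_*&\quad\text{if}\quad\eta k\le\frac1\lambda\int_\alpha^{d_*}\frac{du}{u^{N-1}},\\
d(k)\ge d_*&\quad\text{if}\quad\eta k\ge\int_\alpha^{d_*}\frac{du}{u^{N-1}(\lambda-u^N)}+\eta(N-1)\ln\frac{d_*}\alpha .
\end{align*}
For fixed $d_*$, both thresholds are $(1+o(1))\tau/\lambda$ as $\alpha,\eta\to0$.
\end{lemma}
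\begin{proof}
The update map is nondecreasing on $[0,\lambda^{1/N}]$, lies above the identity there, and fixes the right endpoint. For a step from $d$ to $d^+$ we have $\int_d^{d^+}u^{1-N}du\le\eta\lambda$. If $d^+<d_*$, we also have
\[
\int_d^{d^+}\frac{du}{u^{N-1}(\lambda-u^N)}\ge\eta\Bigl(\frac d{d^+}\Bigr)^{N-1}\ge\eta-\eta(N-1)\ln\frac{d^+}d .
\]
Summing over the steps gives both implications.
\end{proof}

\textit{The threshold and the endpoints.} Let $\hW$ be diagonal, and let $E$ subtract $\delta$ from entry $L$ and add $\delta$ to entry $L+1$. If $\delta=\gamma/2$, these two entries of $W(k)$ coincide for all $k$. For small $\alpha$ and $\eta$, monotonicity of the update map shows that they are the $L$-th and $(L+1)$-st singular values. So there is no rank-$L$ phase. If $\delta<\gamma/2$, Lemma~\ref{lem:scalar} shows that the two entries are learned at the times $(1+o(1))\tau/(\lambda_L-\delta)$ and $(1+o(1))\tau/(\lambda_{L+1}+\delta)$. Hence, whenever $\Delta_*=0$, condition \eqref{eq:main} and the leading terms of $T_0$ and $T_1$ are optimal.

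\textit{The effective rank.} Let $\hW$ be diagonal with $\lambda_2=\dots=\lambda_L=\lambda_1-2\delta$. Let $E=\delta\diag(-1,1,\dots,1,0,\dots,0)$, with $L$ nonzero entries. Then $r(Y_L)-r(\hW_L)=2(L-1)\delta/\lambda_1$, so the constant in \eqref{eq:m2} is attained.

\textit{The role of $\Delta$.} At depth two, a gap in the singular values and a positive definite symmetric part suffice for a low-rank interval. This is false at every larger depth, and the constant $2$ in the criterion $\sigma_L-\sigma_{L+1}>2\Delta$ cannot be replaced by $1/11$.

\begin{proposition}
Let $N\ge3$, $L=2$, $0<\varphi\le\frac12$, $\lambda=1-\varphi^2/20$ and
\[
Y=\begin{pmatrix}\cos\varphi&-\sin\varphi&0\\ \sin\varphi&\cos\varphi&0\\0&0&\lambda\end{pmatrix}.
\]
Then $S\succ0$ and $\sigma_2-\sigma_3>\Delta/11$. Nevertheless, for all sufficiently small $\alpha$ and $\eta$ we have $\|W(k)-Y_2\|\ge\frac12$ for every $k$.
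\end{proposition}
\begin{proof}
We have $\sigma_2-\sigma_3=\varphi^2/20$ and $\Delta=2-\lambda-\cos\varphi<11\varphi^2/20$. The two diagonal blocks evolve separately. Identify scaled rotations with complex numbers. The first block of every factor then equals $\alpha z$, where $z(0)=1$ and
\[
z(k+1)=z(k)+\eta\alpha^{N-2}\,\overline{z(k)}^{\,N-1}\bigl(e^{i\varphi}-\alpha^Nz(k)^N\bigr).
\]
Here the bar is complex conjugation. As $\alpha\to0$, this Euler scheme converges to the solution of $z'=e^{i\varphi}\bar z^{N-1}$ on compact subsets of its interval of existence, in the time variable $\alpha^{N-2}\eta k$.

Along that solution $(e^{-i\varphi}z^N)'=N|z|^{2N-2}$. So $e^{-i\varphi}z^N$ has positive real part and constant imaginary part $-\sin\varphi$. This gives $|z|'=|z|^{N-1}(1-|z|^{-2N}\sin^2\varphi)^{1/2}$. The blow-up time is therefore at least
\[
\int_1^\infty u^{1-N}\Bigl(1+\frac{\sin^2\varphi}{2u^{2N}}\Bigr)du=\frac1{N-2}+\frac{\sin^2\varphi}{2(3N-2)}\ge\frac{1+\frac1{14}\sin^2\varphi}{N-2}.
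\]
For $\varphi\le\frac12$ we have $1/\lambda<1+\varphi^2/17<1+\frac1{14}\sin^2\varphi$. If $\eta k\le(1+\varphi^2/17)\tau$, the first block of $W(k)$ is $O(\alpha^N)$, whereas that of $Y_2$ is a rotation. For larger $k$, the last entry of $W(k)$ is at least $\frac12$ by Lemma~\ref{lem:scalar}, whereas that of $Y_2$ is zero.
\end{proof}

\section{Conclusion}\label{sec:concl}
The low-rank phase of gradient descent survives nonsymmetric perturbations at every depth, on an explicit interval and with a step size that is independent of the initialization scale. For $N\ge3$, two facts replace the scalar decoupling. The alignment $\Phi$ is monotone up to the discretization error, and this error has total size $O(\eta)$ relative to every scale of the factors.

Two questions remain. We do not know whether the term $\Delta_*$ can be dropped from \eqref{eq:main} for $N\ge3$, since the example in Section~\ref{sec:sharp} concerns only the criterion for general targets. It would also be useful to have explicit, dimension-free values of $\alpha_0$ and $\eta_0$.

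\begin{thebibliography}{99}
\bibitem{ACH} S. Arora, N. Cohen, E. Hazan, On the optimization of deep networks: implicit acceleration by overparameterization, ICML, 2018.
\bibitem{ACHL} S. Arora, N. Cohen, W. Hu, Y. Luo, Implicit regularization in deep matrix factorization, NeurIPS, 2019.
\bibitem{BHL} P. Bartlett, D. Helmbold, P. Long, Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks, ICML, 2018.
\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, 1997.
\bibitem{Brockett} R. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, Linear Algebra Appl. 146 (1991).
\bibitem{BBMN} A. Bunse-Gerstner, R. Byers, V. Mehrmann, N. Nichols, Numerical computation of an analytic singular value decomposition of a matrix valued function, Numer. Math. 60 (1991).
\bibitem{CGMR} H.-H. Chou, C. Gieshoff, J. Maly, H. Rauhut, Gradient descent for deep matrix factorization: dynamics and implicit bias towards low rank, Appl. Comput. Harmon. Anal. 68 (2024) 101595.
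\bibitem{DK} D. D'Acunto, K. Kurdyka, Bounding the length of gradient trajectories, Ann. Polon. Math. 127 (2021).
\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{GSD} D. Gissin, S. Shalev-Shwartz, A. Daniely, The implicit bias of depth: how incremental learning drives generalization, ICLR, 2020.
\bibitem{GGY} Y. Gusev, E. Golikov, D. Yarotsky, The accuracy well: nonmonotone accuracy dynamics at vanishing initialization, arXiv:2610.20439.
\bibitem{JCD} L. Jiang, Y. Chen, L. Ding, Algorithmic regularization in model-free overparametrized asymmetric matrix factorization, SIAM J. Math. Data Sci. 5 (2023).
\bibitem{Josz} C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, Math. Program. 202 (2023).
\bibitem{LLL} Z. Li, Y. Luo, K. Lyu, Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning, ICLR, 2021.
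\bibitem{Luo} M. Luo, W. Xu, X. Gao, M. Fazel, S. Du, Global convergence of four-layer matrix factorization under random initialization, arXiv:2511.09925.
\bibitem{MBB} S. Martin, F. Bach, G. Biroli, Silent alignment in two-layer linear networks: a high-dimensional perspective, arXiv:2610.29864.
\bibitem{NRT} G. M. Nguegnang, H. Rauhut, U. Terstiege, Convergence of gradient descent for learning linear neural networks, arXiv:2108.02040.
\bibitem{WC} J. Wang, H.-H. Chou, Stability of low-rank implicit regularization in perturbed deep matrix factorization, arXiv:2605.28613.
\bibitem{Wedin} P.-\AA. Wedin, Perturbation bounds in connection with singular value decomposition, BIT 12 (1972).
\bibitem{YD} T. Ye, S. Du, Global convergence of gradient descent for asymmetric low-rank matrix factorization, NeurIPS, 2021.
\end{thebibliography}

\end{document}
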